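Claude

*Autonomous unpublished manuscript*

Research Note

# Tractable combinatorial auctions and ordinary matching

**Abstract**

Finding a revenue-maximizing allocation in a combinatorial auction is NP-hard in general. Tennenholtz proved five classes of auctions tractable by reducing each of them to b-matching. We derive all five theorems from one short argument. In each class a bid offers the sum of its item prices, less a discount for each successive good, and the discounts can be taken to be non-decreasing. Every auction of this form is an ordinary bipartite matching problem. The argument needs no auxiliary balancing nodes and no case analysis, and it removes or weakens several of the original hypotheses. As in the original, the super-additive class requires every agent to receive one of the goods it bid for. We also give a short proof of the remaining theorem, on paths in a tree. The only external result used is the Bellman–Ford shortest path algorithm.

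*Keywords:* Combinatorial auctions; Assignment problem; b-matching

## 1. Introduction

Combinatorial auctions let a buyer price a bundle differently from the sum of its parts. This freedom makes the seller's allocation problem NP-hard [11], and it is therefore useful to know which forms of bids can be handled efficiently, and why. Tennenholtz [13] brought b-matching to bear on this question. His main result, stated as Theorems 1–5 of [13], is the tractability of auctions with quantity constraints, with sub-additive bids for pairs, with almost-additive bids, and with certain sub-additive or super-additive symmetric bids for triplets. Each of the last four classes has its own reduction, with auxiliary nodes whose edge weights are chosen to cancel and are then checked case by case.

This note replaces the five reductions with one. The observation is that all five kinds of bids are additive apart from a non-decreasing list of discounts. Give a bid one slot for each discount, and match goods to slots. An optimal matching uses the smallest discounts first without being forced to, and this is the whole proof.

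The closest earlier work is of two kinds. The first concerns slots. Nisan [9] used them to express downward sloping valuations of identical goods through unit-demand bids. Lehmann, Lehmann and Nisan [7] study the class OXS of valuations expressible through such bids, and Horn [5] used a similar device in scheduling. Our construction is Nisan's with item prices added. The second kind consists of general theories, namely convex-cost flows [1, Chapter 14] and gross substitutes or discrete concavity [8,10]. Our Theorem 1 can also be deduced from these, at the cost of invoking more general algorithms. Thus we claim neither slots nor the tractability of discount bids as new. Our contribution is to recognize the five theorems of [13], including the super-additive one, as a single statement with a direct proof of a few lines. We are not aware of an earlier derivation of them in this way.

The sixth theorem of [13], on paths in a tree, is of a different nature. Sandholm and Suri [12] treat arbitrary subtrees by dynamic programming, and Conitzer, Derryberry and Sandholm [3] extend this to bounded treewidth. For completeness we include a proof by deleting leaves, which specializes Frank's weight reduction for chordal graphs [4]. It avoids the cycle covers of [13], but we claim no essential advance over [4,12] for this part.

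Section 2 fixes notation and solves the matching problem. Section 3 contains the main argument. Sections 4 and 5 deduce Theorems 1–5 of [13], and Section 6 proves its Theorem 6.

## 2. Preliminaries

A seller has a finite set of goods and receives finitely many bids. A bid specifies which bundles it may be given, and an offer $v(S)$ for each such bundle $S$, with $v(\emptyset)=0$. An *allocation* gives pairwise disjoint bundles to the bids; goods may remain unsold. Except in Section 5, any bid may be given the empty bundle. The *revenue* of an allocation is the sum of the corresponding offers. A class of auctions is *tractable* if an allocation of maximum revenue can be found in polynomial time.

Offers in the auctions of [13] are non-negative, but our auxiliary auctions may have offers of either sign. Input numbers are rational. The algorithms only add, subtract and compare them, so they apply equally to real numbers with unit-cost arithmetic.

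A *matching* in a graph is a set of edges no two of which share a node. We need the following classical fact [6]. Some form of it is unavoidable, since quantity-constrained auctions with all limits equal to 1 are exactly this problem. We include the standard shortest path proof (cf. [14]) so that the argument is complete.

**Lemma 1.** *A maximum-weight matching in a bipartite graph can be found in polynomial time.*

**Proof.** Write the positive edge weights in a square matrix $(w_{ij})$, with zeros in all other positions. It suffices to find a permutation $\pi$ maximizing $\sum_i w_{i\pi(i)}$ and to drop its zero entries. We do this for the leading $t\times t$ blocks, $t=1,2,\ldots$, in turn.

Renumber the first $t-1$ columns so that the identity is optimal for the previous block. For $1\le i,j\le t$, give the arc $(i,j)$ the length $w_{ii}-w_{ij}$. The value of the identity minus the value of $\pi$ is then the total length of the cycles of $\pi$. Cycles avoiding $t$ have non-negative length, by optimality for the previous block. Hence a shortest cycle through $t$ (possibly the loop), with all other points fixed, is an optimal permutation. Splitting $t$ into a start and an end makes this a shortest path problem without negative cycles, which the Bellman–Ford algorithm [2] solves in $O(t^3)$ steps. $\square$

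## 3. Discounts in multi-object auctions

Consider a buyer who prices three goods at 50, 40 and 30, but deducts 5 for taking a second good and a further 12 for taking a third. She offers 85 for the first two goods and 103 for all three. Her bid is described by the three prices and the list $(0,5,12)$.

**Definition 1.** A *discount bid* consists of a set $A$ of goods, a price $p(g)$ for each $g\in A$, and a list of discounts $d_1\le d_2\le\cdots\le d_r$. It may be given any $S\subseteq A$ with $|S|\le r$, and it offers

$$v(S)=\sum_{g\in S}p(g)-(d_1+\cdots+d_{|S|}).$$

Discounts may be negative, and each bid has its own prices and its own list.

**Theorem 1.** *Auctions with discount bids are tractable.*

**Proof.** For each bid create slots $1,\ldots,r$, and join its slot $j$ to each good $g\in A$ by an edge of weight $p(g)-d_j$. A matching in this bipartite graph defines an allocation, in which each bid receives the goods matched to its slots. If a bid receives the bundle $S$ through the set $J$ of slots, then $|J|=|S|$, and its edges have total weight

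$$\sum_{g\in S}p(g)-\sum_{j\in J}d_j\;\le\;v(S),$$

because the first $|S|$ discounts are the smallest. Equality holds for $J=\{1,\ldots,|S|\}$.

Thus every matching defines an allocation whose revenue is at least its weight. Conversely, the revenue of every allocation is the weight of a matching, obtained by placing each bundle in the first slots of its bid. A maximum-weight matching, found by Lemma 1, therefore defines an optimal allocation. $\square$

### 3.1. Discussion of the proof technique

In Theorems 2–5 of [13], a non-additive bid is a single node of prescribed degree, and each good it fails to win is replaced by an auxiliary neighbor. The edge weights must then give the right total for every bundle size, which amounts to solving a system of equations for each class. Further inequalities are imposed to control which auxiliary edges are selected.

With slots, every edge stands for the sale of a good, and its weight is read directly from the bid. The only thing left to check in an application is that a list is sorted. In particular, no relation between the discounts and the item prices is needed.

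## 4. Sub-additive auctions revisited

We recall the bids of Definitions 1–4 of [13], keeping only the conditions that we use.

**Definition 2.** Each of the following bids lists some goods and their prices, and offers the sum of the prices of the goods it receives, except as stated.

1. A *quantity-constrained bid* lists $k$ goods and may receive at most $q$ of them.
2. A *binary bid* lists two goods, and deducts $l\ge 0$ if it receives both.
3. An *almost-additive bid* lists $k$ goods, and deducts $w\ge 0$ if it receives all of them.
4. A *sub-additive symmetric bid for a triplet* lists three goods. It deducts $b_1$ if it receives two and $b_2$ if it receives three, where $0\le 2b_1\le b_2$.

A bid for a single good is of the first kind, with $k=q=1$. Goods beyond a quantity limit earn nothing in [13], so it makes no difference that we leave them with the seller.

**Theorem 2.** *Auctions containing any mixture of the bids of Definition 2 are tractable.*

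**Proof.** These are discount bids with the following non-decreasing lists, so Theorem 1 applies.

| Bid | Discounts |
|---|---|
| quantity-constrained | $(0,\ldots,0)$, of length $\min(k,q)$ |
| binary | $(0,\ l)$ |
| almost-additive | $(0,\ldots,0,\ w)$, of length $k$ |
| triplet | $(0,\ b_1,\ b_2-b_1)$ |

$\square$

This contains Theorems 1–4 of [13]. For triplets, $b_1\ge0$ follows there from sub-additivity, so the hypothesis $b_2>3b_1$ made there implies our $b_2\ge 2b_1$. The other hypotheses of [13] are that each item price in a bid exceeds $l$, $w$ or $b_2-b_1$, respectively. They are not needed.

## 5. The super-additive case

A bonus for taking a second good is a negative discount, and a list that begins with $0$ followed by a negative number is not sorted. However, the super-additive auctions of [13] guarantee every agent a first good. The first discount is then always incurred, and we are free to make it as small as we like.

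**Definition 3.** In an *auction with super-additive symmetric bids for triplets*, each agent lists three goods with non-negative prices and must receive at least one of them. It offers the sum of the prices of the goods it receives, plus $b_1$ if it receives two, and plus $b_2$ if it receives three. The bonuses $b_1,b_2\ge0$ may depend on the agent and satisfy $b_2\le 2b_1$.

**Theorem 3.** *For the auctions of Definition 3, one can in polynomial time find an optimal allocation, or determine that no allocation serves every agent.*

**Proof.** Let $M$ be one more than the sum of all offers of all agents; each agent has seven non-empty bundles. Then $M$ exceeds every $b_1$, and every revenue lies in $[0,M)$. Drop the guarantee, and replace each bid by the discount bid with the same prices and the list

$$(-M,\ -b_1,\ b_1-b_2).$$

The list is non-decreasing because $M>b_1$ and $b_2\le2b_1$. The new bid offers exactly $M$ more than the old one for every non-empty bundle. Hence the new revenue of an allocation is its old revenue plus $M$ times the number of agents served. The allocation given by Theorem 1 therefore serves as many agents as possible and, subject to this, maximizes the old revenue. If it serves every agent it is the required optimum, and otherwise no allocation serves every agent. $\square$

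This contains Theorem 5 of [13], whose additional hypothesis $b_2\ge1.5\,b_1$ is not needed.

## 6. Auctions on trees

The last class consists of all-or-nothing bids. A bid $(S,p)$ either receives the whole bundle $S$ and pays $p$, or receives and pays nothing. An allocation is then a set of bids with pairwise disjoint bundles.

**Definition 4.** In a *tree auction* the goods are the nodes of a tree, and every bid has the form $(S,p)$, where $S$ is non-empty and connected.

Paths are connected, whether or not the edges of the tree are directed. The following theorem therefore contains Theorem 6 of [13].

**Theorem 4** (cf. [4,12])**.** *Tree auctions are tractable.*

**Proof.** We allow prices of either sign and use induction on the number of goods. With no goods there is nothing to do. Otherwise let $g$ be a leaf, or the only node, and let $c$ be the maximum of $0$ and the prices bid for $\{g\}$. Form a smaller auction by deleting $g$, discarding the bids for $\{g\}$, and replacing every other bid $(S,p)$ with $g\in S$ by $(S\setminus\{g\},\,p-c)$.

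The shortened bundles are connected, and they all contain the unique neighbor of $g$. So the result is a tree auction, and two surviving bids are disjoint in it exactly when they were disjoint before. Every original allocation thus consists of an allocation $Y$ of the smaller auction and at most one bid for $\{g\}$.

Let $R$ be the revenue of $Y$ in the smaller auction. If a bid of $Y$ originally contained $g$, then $Y$ originally earns $R+c$, and no bid for $\{g\}$ can be added. If not, then $Y$ originally earns $R$, and the best choice for $g$ adds exactly $c$: accept the highest bid for $\{g\}$ if $c>0$, and none otherwise. In both cases the best completion of $Y$ earns $R+c$. Completing an optimal $Y$ therefore gives an optimal allocation.

There is one round for each good, and each round scans the bids. The constants $c$ are non-negative and sum to the optimal revenue, so the numbers remain of polynomial size. $\square$

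## 7. Conclusion

The five b-matching theorems of [13] have a common explanation: their bids are additive up to a sorted list of discounts, and such bids are cleared by one bipartite matching. Each class is handled by writing down its list. Together with the leaf argument for trees, this proves all six theorems of [13] under the same or weaker hypotheses. We have not treated the remark on multi-unit auctions with all-or-nothing bids for pairs in Section 4.2 of [13]. That problem includes weighted matching in non-bipartite graphs, and general b-matching remains the natural tool for it.
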